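\documentclass[technote,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\rk}{\mathrm{rk}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dr}{d_{\mathrm{R}}}

\begin{document}
\title{On the Decoder Error Probability of Gabidulin Codes
When Only Two Error Symbols Are Random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we first count the subspace polynomials in certain
planes of linearized polynomials. We then apply this count to
Gabidulin codes over $\GF(q^m)$ with minimum rank distance $2t+1$,
where $t\ge3$ and $q^t>27$. We obtain a bound on the decoder error
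probability of bounded rank distance decoders when \emph{only two}
coordinates of the error are uniformly random and an adversary
chooses all the others. For $m\ge 2t^2+4t+2\log_q(2t+18)$, this
probability is less than $(2q+1)q^{-t^2}$, unless the received word
is already within rank distance $t-2$ of a wrong codeword on the
adversarial coordinates. The exception never occurs if the
adversarial part of the error has rank at most $t$. One random
coordinate is not enough in general, and the condition on $m$ is
optimal up to a factor of $2+o(1)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Codes with the rank metric go back to Delsarte \cite{delsarte},
Gabidulin \cite{gabidulin}, and Roth \cite{roth}, and they are used
to protect storage arrays \cite{roth} and coded networks
\cite{skk}. Those attaining the Singleton bound are called maximum
rank distance (MRD) codes, and Gabidulin codes are the standard
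efficiently decodable example. A bounded rank distance decoder with
radius $t$ returns the codeword within rank distance $t$ of the
received word whenever there is one. The probability that it
returns a wrong codeword is its decoder error probability (DEP).

Following the work of McEliece and Swanson on Reed--Solomon codes
\cite{mceliece}, Gadouleau and Yan \cite{gy1} proved that the DEP
of an MRD code of length $n\le m$ over $\GF(q^m)$ is less than
$K_q^{-2}q^{-t^2}$, where $K_q=\prod_{j\ge1}(1-q^{-j})$. They
assumed that errors of equal rank are equiprobable. In \cite{gy2}
they obtained the bound
\begin{equation}\label{eq:gy}
  K_q^{-2}q^{-t(m-n+t)}
\end{equation}
for every code with minimum rank distance $2t+1$, assuming only
that errors with the same row space are equiprobable, and they
showed that the exponent is tight for MRD codes. In both models,
\emph{every} dimension of the error carries a random value. Fixing
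even one of these values may multiply a probability by about $q^m$,
which makes (\ref{eq:gy}) vacuous for $m=n>t^2$.

In this paper, we show that for Gabidulin codes with large $m$
almost all of this randomness is unnecessary. Let the minimum rank
distance be $2t+1$, with $t\ge3$ and $q^t>27$. An adversary who
knows the transmitted codeword fixes $n-2$ coordinates of the
error, and the other two are then drawn uniformly. If the received
word is within rank distance $t-2$ of a wrong codeword on the $n-2$
fixed coordinates, a decoder error is certain, as it would be for
any code. Our main result (Proposition~\ref{prop:main}) is that in
\emph{every other case} the DEP $P_E$ satisfies
\begin{equation}\label{eq:main}
  |P_E-\kappa\rho|\le(2t+18)\,q^{2t-m/2},
  \qquad\text{where }\rho=\frac{q^{-t(m-n)}}{|\GL_t(q)|},
\end{equation}
for some $\kappa\in\{0,1,q-1\}$. The quantity $\rho$ has the same
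exponent as (\ref{eq:gy}). In particular, $P_E<(2q+1)q^{-t^2}$ once
$m\ge2t^2+4t+2\log_q(2t+18)$.

Several remarks are in order.
\begin{enumerate}
\item The result is tight in three respects
(Proposition~\ref{prop:tight}). With one random coordinate, the DEP
can be $q^{-t}$ or more. The value $\kappa=q-1$ does occur.
Finally, the DEP can be $q^{t-1-m}$ or more, so no bound of order
$q^{1-t^2}$ holds unless $m\ge t^2+t-O(1)$.

\item For $m=n$, a similar upper bound holds when a fixed error is
perturbed by a single random error of rank one
(Proposition~\ref{prop:rankone}).

\item We assume much less about the channel than \cite{gy1,gy2},
but more about the code, and (\ref{eq:main}) is informative only
for $t<m/4$. Some assumption beyond the minimum distance is needed:
for every $t$ there are codes whose DEP in our model is close to
$q^{-4}$ (Proposition~\ref{prop:badcode}). These codes are not MRD,
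and we do not know whether our upper bound extends to all MRD
codes.

\item Partly adversarial errors were studied for unique decoding in
the Hamming metric in \cite{bcdz}. In the rank metric, the
proximity gap of \cite{lxyz} shows that on any affine line either
all words, or a fraction at most $10q^{n-1-m}$ of them, are within
distance $t$ of a Gabidulin code. That bound allows arbitrary
directions, but it does not decrease with $t$.

\item Along the way we estimate, for every received word and large
$m$, the number of codewords one step beyond the unique decoding
radius of a Gabidulin code with odd minimum distance
(Proposition~\ref{prop:list}). Earlier bounds on worst-case list
sizes appear in \cite{wz,rwz}.
\end{enumerate}

Our approach is to treat the two random coordinates as erasures.
The monic solutions of the key equation \cite{gabidulin,wsb} then
form a plane, and the DEP is governed by the number of subspace
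polynomials in that plane. We count them line by line, after
showing that most of the relevant lines have a Galois group which
is as large as possible. Two ingredients are borrowed. The use of
the Cameron--Kantor theorem \cite{ck} to identify such Galois
groups goes back to Abhyankar \cite{abhyankar} (see
\cite{gm,muller} for related pencils, and \cite{fm} for a Galois
approach to scattered polynomials). The control of reducible slices
through the variance of a point count is taken from
\cite{slavov,ps}.

Section~\ref{sec:prelim} fixes the notation and states the known
results that we use. Section~\ref{sec:algebra} deals with lines of
linearized polynomials. In Section~\ref{sec:properties}, we pass
from lines to planes and obtain our estimate of the list size.
Section~\ref{sec:performance} contains the bounds on the DEP and
the examples showing their tightness.

\section{Preliminaries}\label{sec:prelim}

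We write $Q=q^m$ and assume $n\le m$. The rank $\rk({\bf x})$ of
${\bf x}\in\GF(Q)^n$ is the rank of the $m\times n$ matrix over
$\GF(q)$ whose columns are the expansions of its coordinates in a
fixed basis. Following \cite{gy1}, an \emph{elementary linear
subspace} (ELS) is a subspace of $\GF(Q)^n$ spanned by vectors of
$\GF(q)^n$. For an ELS $\cU$ we set
\[
  \rk_\cU({\bf x})=\min_{{\bf z}\in\cU}\rk({\bf x}+{\bf z}).
\]
If $\cU$ is spanned by unit vectors, this is the rank of ${\bf x}$
with the corresponding coordinates deleted. We shall use the
estimate
\begin{equation}\label{eq:sl}
  \frac{|\GL_t(q)|}{q-1}=q^{t^2-1}\prod_{j=2}^t(1-q^{-j})
  >\frac12\,q^{t^2-1}.
\end{equation}

A \emph{linearized polynomial} of $q$-degree $j$ has the form
$\sum_{i=0}^jc_iX^{q^i}$ with $c_j\ne0$. It is separable exactly
when $c_0\ne0$. We write $f\circ g$ for composition and $f^q$ for
the ordinary $q$th power. The following facts are classical, and
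hold over any field containing $\GF(q)$ \cite[Ch.~1]{goss}. Let
$w_1,\dots,w_j$ be a basis of a $\GF(q)$-subspace $W$ of the field.
\begin{itemize}
\item The Moore matrix $(w_l^{q^i})$, with $0\le i<k$ and
$1\le l\le j$, has rank $\min\{j,k\}$.
\item The \emph{subspace polynomial} $P_W=\prod_{w\in W}(X-w)$ is
linearized. A linearized polynomial vanishes on $W$ if and only if
it equals $g\circ P_W$ with $g$ linearized.
\item The coefficient of $X$ in $P_W$ is $(-1)^j\Delta^{q-1}$,
where $\Delta$ is the determinant of the $j\times j$ Moore matrix.
\end{itemize}

Let $h_1,\dots,h_n\in\GF(Q)$ be linearly independent over $\GF(q)$,
and let $H$ be their span. For ${\bf e}\in\GF(Q)^n$ and a
linearized polynomial $f$ over $\GF(Q)$, put
$\ell_{\bf e}(f)=\sum_ie_if(h_i)$. The \emph{Gabidulin code} with
redundancy $r<n$ consists of the vectors ${\bf c}$ such that
$\ell_{\bf c}(f)=0$ for all $f$ of $q$-degree less than $r$. It has
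dimension $n-r$ and minimum rank distance $\dr=r+1$
\cite{gabidulin}.

A vector of rank $j$ can be written as
${\bf e}=\sum_{l=1}^ja_l{\bf b}_l$, where both the
$a_l\in\GF(Q)$ and the ${\bf b}_l\in\GF(q)^n$ are linearly
independent over $\GF(q)$. With $w_l=\sum_ib_{l,i}h_i$, we have
\begin{equation}\label{eq:locators}
  \ell_{\bf e}(f)=\sum_{l=1}^ja_lf(w_l).
\end{equation}
The span $W({\bf e})\subseteq H$ of the $w_l$ depends only on
${\bf e}$, and any of its bases can serve as $w_1,\dots,w_j$.
Conversely, any $a_l\in\GF(Q)$ and $w_l\in H$ determine a vector
${\bf e}$ satisfying (\ref{eq:locators}), and $W({\bf e})$ lies in
the span of the $w_l$. This vector has rank $j$ if both families
are linearly independent over $\GF(q)$.

Two operations preserve the class of Gabidulin codes. The first is
right multiplication by an invertible matrix over $\GF(q)$. It
preserves ranks, and it can take any ELS of dimension $s$ to the
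span of the last $s$ unit vectors. The second is the deletion of
$s<r$ coordinates, which maps the code bijectively onto a Gabidulin
code with length $n-s$ and redundancy $r-s$. Indeed, if $P$ is the
subspace polynomial of the span of the deleted $h_i$, the punctured
code lies in the Gabidulin code defined by the remaining $P(h_i)$,
and the two have equal dimensions.

Finally, we need three known theorems. In the first two, all
function fields have full constant field $\GF(Q)$.
\begin{itemize}
\item \emph{Hasse--Weil bound} \cite[Thm.~5.2.3]{stichtenoth}. The
number of rational places of a function field of genus $g$ differs
from $Q+1$ by at most $2g\sqrt Q$.
\item \emph{Castelnuovo's inequality}
\cite[Thm.~3.11.3]{stichtenoth}. If $E$ is the compositum of
subfields $E_1,E_2$ with genera $g_1,g_2$, and $n_i=[E:E_i]$, then
$E$ has genus at most $n_1g_1+n_2g_2+(n_1-1)(n_2-1)$.
\item \emph{Cameron--Kantor theorem} \cite[Thm.~I]{ck}. For
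$\tau\ge3$, a subgroup of $\GL_\tau(q)$ that is $2$-transitive on
the one-dimensional subspaces either contains $\SL_\tau(q)$ or is
the group $A_7$ inside $\SL_4(2)$.
\end{itemize}

\section{Algebraic Results}\label{sec:algebra}

This section estimates the number of subspace polynomials on a
line. Here and in Section~\ref{sec:properties}, $\tau$ is an
integer with
\begin{equation}\label{eq:tau}
  \tau\ge3\quad\text{and}\quad q^\tau>27 .
\end{equation}
The second condition only excludes $(q,\tau)=(2,3)$, $(2,4)$, and
$(3,3)$.

\begin{lemma}\label{lemma:group}
Let $Y$ be a finite vector space over $\GF(q)$ and $Z$ a subspace
of codimension $\tau$. Let $\Gamma$ be the group of linear
automorphisms of $Y$ fixing $Z$ pointwise, and let $\Omega$ be the
set of ordered pairs of vectors that are linearly independent
modulo $Z$. If a subgroup $G$ of $\Gamma$ is transitive on
$\Omega$, then $G$ contains every element of $\Gamma$ with
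determinant $1$.
\end{lemma}

\begin{proof}
Let $V=Y/Z$. By the Cameron--Kantor theorem and (\ref{eq:tau}), the
image $\bar G$ of $G$ in $\GL(V)$ contains $\SL(V)$. The kernel of
$G\to\bar G$ consists of the maps $x\mapsto x+\phi(\bar x)$, where
$\phi$ ranges over an additive subgroup $D$ of
$\mathrm{Hom}(V,Z)$. It suffices to prove that
$D=\mathrm{Hom}(V,Z)$.

Conjugation in $G$ shows that $D$ is closed under composition on
the right with $\SL(V)$. The additive group generated by $\SL(V)$
is a ring. In terms of matrix units, it contains $aE_{ij}$ for all
$i\ne j$ and $a\in\GF(q)$, and hence also $aE_{ij}E_{ji}=aE_{ii}$.
It is therefore all of $\mathrm{End}(V)$. Composing with
endomorphisms of rank one, we get $D=\mathrm{Hom}(V,Z')$, where
$Z'$ is the sum of the images of the elements of $D$.

Fix $x\in Y\setminus Z$. On the stabilizer of $\bar x$ in $G$, the
map $g\mapsto gx-x\bmod Z'$ is a homomorphism to $Z/Z'$. It is
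surjective because $G$ is transitive on $Y\setminus Z$. It vanishes
on the kernel of $G\to\bar G$, so $Z/Z'$ is a quotient of the
stabilizer $\bar G_{\bar x}$.

The stabilizer of $\bar x$ in $\SL(V)$ is
$\GF(q)^{\tau-1}\rtimes\SL_{\tau-1}(q)$, and it is normal in
$\bar G_{\bar x}$ with index dividing $q-1$. It is a perfect group,
because $\SL_{\tau-1}(q)$ is perfect by (\ref{eq:tau}) and every
vector of $\GF(q)^{\tau-1}$ has the form $gv-v$ with
$g\in\SL_{\tau-1}(q)$. Thus $|Z/Z'|$ divides $q-1$. Being a power
of $q$, it equals $1$.
\end{proof}

Let $H$ be any $\GF(q)$-subspace of $\GF(Q)$, and let $\nu$ be its
codimension. We say that a polynomial \emph{splits in} $H$ if it
equals $P_W$ for a subspace $W\subseteq H$.

Write $X^Q-X=\Pi\circ P_H$. Since $X^Q-X$ commutes with $P_H$ under
composition, we have $P_H\circ\Pi\circ P_H=(X^Q-X)\circ P_H$, and
hence $P_H\circ\Pi=X^Q-X$. Thus $\Pi$ is monic and separable of
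$q$-degree $\nu$, and an element $x$ of the algebraic closure
satisfies $\Pi(x)\in H$ if and only if $x\in\GF(Q)$. In particular,
the root space $Z$ of $\Pi$ lies in $\GF(Q)$. Moreover, a monic
linearized polynomial $\Lambda$ splits in $H$ if and only if
$\Lambda\circ\Pi$ is separable and has all its roots in $\GF(Q)$.

We set
\[
  \gamma=|\GL_\tau(q)|\,q^{\tau\nu},\qquad J=q^{2(\tau+\nu)}.
\]
For $\Lambda$ of $q$-degree $\tau$, let $\psi(\Lambda)$ be the
number of pairs $(x,y)\in\GF(Q)^2$ such that $\Pi(x)$ and $\Pi(y)$
are roots of $\Lambda$ and are linearly independent over $\GF(q)$.
Clearly $0\le\psi(\Lambda)\le J$.

\begin{lemma}[Subspace polynomials on a line]\label{lemma:line}
Let $\Lambda$ and $B$ be linearized polynomials over $\GF(Q)$,
where $\Lambda$ is monic of $q$-degree $\tau$ and $B$ is zero or
has smaller $q$-degree. Put $\kappa_B=q-1$ if the coefficient of
$X$ in $B$ is zero, and $\kappa_B=1$ otherwise. Let $T$ be the
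number of $a\in\GF(Q)$ for which $\Lambda+aB$ splits in $H$, and
let $\Psi=\sum_{a\in\GF(Q)}\psi(\Lambda+aB)$.
\begin{enumerate}
\item If $T\ge1$, then $T\ge\kappa_BQ/\gamma-(2\tau-1)\sqrt Q$.
\item If $\Psi<2Q-3J\sqrt Q$, then
$T\le\kappa_BQ/\gamma+(2\tau-1)\sqrt Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts we may assume $T\ge1$, so that $Q\ge q^\tau>4$. Let
$F=\GF(Q)(\lambda)$ with $\lambda$ transcendental, and let
$c(\lambda)$ be the coefficient of $X$ in $\Lambda+\lambda B$. It
has degree at most one, and it is nonzero because $T\ge1$. Call
$a\in\GF(Q)$ \emph{regular} if $c(a)\ne0$. At most one value is not
regular, and every value counted by $T$ is regular.

The polynomial $(\Lambda+\lambda B)\circ\Pi$ is monic and
separable, with coefficients in $\GF(Q)[\lambda]$. Let $M$ be its
splitting field over $F$, $Y\supseteq Z$ its root space, and $G$
its Galois group. In the notation of Lemma~\ref{lemma:group}, $G$
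is a subgroup of $\Gamma$, $|\Gamma|=\gamma$, and $|\Omega|\le J$.

\emph{Frobenius elements.} For a regular $a$, choose a place of $M$
above $\lambda=a$. Reduction at this place maps $Y$ linearly and
bijectively onto the root space of $(\Lambda+aB)\circ\Pi$, and it
fixes $Z$. Hence the place is unramified, and its Frobenius element
$\sigma_a\in G$ acts on $Y$ as $x\mapsto x^Q$ acts on that root
space. It follows that $\sigma_a=1$ if and only if $\Lambda+aB$
splits in $H$, and that $\psi(\Lambda+aB)$ is the number of fixed
points of $\sigma_a$ on $\Omega$. Since $T\ge1$, the field $M$ has
a rational place, so its full constant field is $\GF(Q)$.

\emph{Genus.} For each $x\in Y$, the field $F(x)$ has genus zero.
Indeed, if $B(\Pi(x))\ne0$, then
$\lambda=-\Lambda(\Pi(x))/B(\Pi(x))$ and $F(x)=\GF(Q)(x)$.
Otherwise $\Lambda(\Pi(x))=0$, so $x$ is a constant and $F(x)=F$.
Now let $x_1,x_2,\ldots\in Y$, and let $g_j$ be the genus of
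$F_j=F(x_1,\dots,x_j)$. We apply Castelnuovo's inequality to the
subfields $F_{j-1}$ and $F(x_j)$ of $F_j$. Here $n_1\le[F(x_j):F]$,
so $n_1n_2\le[F_j:F]$ and
$g_j\le[F_j:F_{j-1}]\,g_{j-1}+[F_j:F]$. By induction from $g_1=0$,
\begin{equation}\label{eq:genus}
  g_j\le(j-1)[F_j:F].
\end{equation}

The field $M$ is generated over $F$ by $\tau$ elements of $Y$, so
its genus is at most $(\tau-1)|G|$. It has exactly $T|G|$ rational
places above the regular values, and at most $2|G|$ other rational
places. The Hasse--Weil bound gives
\begin{equation}\label{eq:cheb}
  \left|T-\frac{Q}{|G|}\right|\le2(\tau-1)\sqrt Q+2
  \le(2\tau-1)\sqrt Q.
\end{equation}

\emph{Determinant.} The map $\Pi$ identifies the $G$-module $Y/Z$
with the root space of $\Lambda+\lambda B$. Let $\Delta$ be the
Moore determinant of a basis of this root space. Then
$g(\Delta)=\det(g)\Delta$ for $g\in G$, so
$|\det(G)|=[F(\Delta):F]$. Also,
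$\Delta^{q-1}=(-1)^\tau c(\lambda)$. If $c$ is constant, then
$\Delta$ is a constant of $M$ and $[F(\Delta):F]=1$. Otherwise
$[F(\Delta):F]=q-1$ by Eisenstein's criterion. In both cases
$|\det(G)|=(q-1)/\kappa_B$. Hence $|G|\le\gamma/\kappa_B$, and
part~1 follows from (\ref{eq:cheb}).

\emph{Orbits on pairs.} Let $O$ be the $G$-orbit of
$(x,y)\in\Omega$. The field $F(x,y)$ has degree $|O|$ over $F$, and
its genus is at most $|O|$ by (\ref{eq:genus}). Its rational places
above a regular $a$ correspond to the fixed points of $\sigma_a$ on
$O$, and it has at most $2|O|$ other rational places. The numbers
of fixed points on $O$, summed over all regular $a$, thus total at
least
\[
  Q+1-2|O|\sqrt Q-2|O|\ge Q-3|O|\sqrt Q .
\]
If $G$ has $\omega$ orbits on $\Omega$, we conclude that
$\Psi\ge\omega Q-3J\sqrt Q$. Under the hypothesis of part~2, this
forces $\omega=1$. Lemma~\ref{lemma:group} and the value of
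$|\det(G)|$ then give $|G|=\gamma/\kappa_B$, and part~2 follows
from (\ref{eq:cheb}).
\end{proof}

\section{Properties of Gabidulin Codes}\label{sec:properties}

A single line may have a small Galois group, and hence too many
subspace polynomials. We first give two conditions on a plane which
make such lines rare. We then verify them for the solutions of the
key equation.

\subsection{Nondegenerate planes}

\begin{definition}[Nondegenerate plane]\label{def:plane}
Let $L$ be a three-dimensional $\GF(Q)$-space of linearized
polynomials of $q$-degree at most $\tau$, and suppose that the set
$\cP$ of its monic members of $q$-degree $\tau$ is nonempty. The
affine plane $\cP$ is \emph{nondegenerate} if
\begin{itemize}
\item[(a)] no nonzero element of $\GF(Q)$ is a root of every member
of $L$, and
\item[(b)] $L$ contains both $R$ and $R^q$ for some $R\ne0$.
\end{itemize}
We put $\kappa(\cP)=q-1$ if all members of $\cP$ have the same
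coefficient of $X$, and $\kappa(\cP)=1$ otherwise.
\end{definition}

\begin{lemma}\label{lemma:mean}
The average of $\psi$ over a nondegenerate plane is at most
$1+J/Q$.
\end{lemma}

\begin{proof}
Let $v,w\in\GF(Q)$ be linearly independent over $\GF(q)$, and let
$k$ be the rank of the map $\Lambda\mapsto(\Lambda(v),\Lambda(w))$
on $L$. Its kernel meets $\cP$ in the empty set or in an affine
space of dimension $2-k$. So a fraction at most $Q^{-k}$ of $\cP$
vanishes at both $v$ and $w$. By (a), $k\ge1$.

We claim that $k=2$ unless $R(v)=R(w)=0$. If $R(v)$ and $R(w)$ are
linearly independent over $\GF(q)$, the images of $R$ and $R^q$
form a nonsingular Moore matrix. If they span a space of dimension
one, a change of basis over $\GF(q)$, which preserves $k$, gives
$R(v)=0\ne R(w)$. By (a), some $\Lambda\in L$ has $\Lambda(v)\ne0$,
and the images of $R$ and $\Lambda$ are independent. This proves
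the claim.

At most $J$ pairs $(x,y)$ satisfy $R(\Pi(x))=R(\Pi(y))=0$. Summing
over all pairs with $\Pi(x),\Pi(y)$ independent, the average of
$\psi$ is at most $Q^2\cdot Q^{-2}+J\cdot Q^{-1}$.
\end{proof}

\begin{proposition}\label{prop:plane}
Assume (\ref{eq:tau}) and $8q^{2\tau}\le\sqrt Q$. Let $\cP$ be a
nondegenerate plane, let $\kappa=\kappa(\cP)$, and suppose that the
number $S$ of its members splitting in $H$ is positive. Then
\[
  -\frac{2\tau}{\sqrt Q}\le\frac{S}{Q^2}-\frac{\kappa}{\gamma}
  \le\frac{2\tau+17}{\sqrt Q}.
\]
\end{proposition}

\begin{proof}
For the lower bound, take $Q$ of the lines of $\cP$ through one
member that splits in $H$. They are disjoint apart from that
member, and their directions $B$ satisfy $\kappa_B\ge\kappa$.
Part~1 of Lemma~\ref{lemma:line} gives
$S\ge Q\bigl(\kappa Q/\gamma-(2\tau-1)\sqrt Q-1\bigr)$, which
suffices.

For the upper bound, suppose first that $8J\le\sqrt Q$. Choose
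$\Lambda$ uniformly in $\cP$ and, independently, $B$ uniformly in
the two-dimensional direction space of $\cP$. The $Q$ points
$\Lambda+aB$ are uniform on $\cP$ and pairwise independent.
Therefore $S/Q^2$ is the expectation of $T/Q$. By
Lemma~\ref{lemma:mean} and $0\le\psi\le J$, the sum $\Psi$ has mean
at most $Q+J\le9Q/8$ and variance at most $QJ(1+J/Q)\le2QJ$. Since
$2Q-3J\sqrt Q\ge13Q/8$, Chebyshev's inequality yields
\[
  \Pr\{\Psi\ge2Q-3J\sqrt Q\}\le\frac{2QJ}{(Q/2)^2}
  =\frac{8J}{Q}\le\frac1{\sqrt Q}.
\]
Also, $\Pr\{\kappa_B\ne\kappa\}\le1/Q$. We use $T\le Q$ on these
two events and part~2 of Lemma~\ref{lemma:line} elsewhere, and
obtain
\begin{equation}\label{eq:upper}
  \frac{S}{Q^2}\le\frac\kappa\gamma+\frac{2\tau+1}{\sqrt Q}.
\end{equation}

Now suppose that $8J>\sqrt Q$. Let $\nu'$ be the largest integer
with $8q^{2(\tau+\nu')}\le\sqrt Q$, so that $0\le\nu'<\nu$.
Enlarging $H$ to a subspace of codimension $\nu'$ cannot decrease
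$S$, and (\ref{eq:upper}) applies to the larger subspace. By
(\ref{eq:sl}) and $(\tau-2)(\tau+\nu')\ge3$, the first term of
(\ref{eq:upper}) is then less than
\[
  2q^{1-\tau(\tau+\nu')}\le2q^{-2(\tau+\nu'+1)}<16/\sqrt Q .
\]
Hence $S/Q^2\le(2\tau+17)/\sqrt Q$ in this case.
\end{proof}

\subsection{List sizes of Gabidulin codes}

Let $C$ be a Gabidulin code with length $n$ and redundancy
$r=2\tau-2$, so that $\dr=2\tau-1$. From now on $H$ is the span of
its elements $h_i$, and $\nu=m-n$. For a vector ${\bf e}$, let
$L_{\bf e}$ be the set of linearized polynomials $\Lambda$ of
$q$-degree at most $\tau$ which satisfy the key equation
\begin{equation}\label{eq:key}
  \ell_{\bf e}(\Lambda^{q^i})=0,\qquad0\le i\le\tau-3 .
\end{equation}
This set depends only on the coset ${\bf e}+C$.

\begin{lemma}[Solutions of the key equation]\label{lemma:key}
Suppose $\rk({\bf e})=\tau$. Then the monic members of $L_{\bf e}$
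of $q$-degree $\tau$ form a nondegenerate plane $\cP_{\bf e}$. For
a subspace $W\subseteq H$ of dimension $\tau$, we have
$P_W\in\cP_{\bf e}$ if and only if some ${\bf e}'\in{\bf e}+C$
satisfies $W({\bf e}')\subseteq W$. This ${\bf e}'$ is then unique.
\end{lemma}

\begin{proof}
By (\ref{eq:locators}), the condition
$\ell_{\bf e}(\Lambda^{q^i})=0$ is equivalent to the linear
equation
\begin{equation}\label{eq:linear}
  \sum_{l=1}^\tau a_l^{q^{-i}}\Lambda(w_l)=0 .
\end{equation}
As $\Lambda$ ranges over the polynomials of $q$-degree at most
$\tau$, the vector $(\Lambda(w_l))_l$ takes every value in
$\GF(Q)^\tau$. Up to the order of its rows, the matrix
$(a_l^{q^{-i}})$ with $0\le i\le\tau-3$ is a Moore matrix. It has
rank $\tau-2$, even after its first column is deleted. Thus
$L_{\bf e}$ is a space of dimension $(\tau+1)-(\tau-2)=3$, and it
has a member with $\Lambda(w_1)=1$.

The space $L_{\bf e}$ also contains $P_{W({\bf e})}$. So
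$\cP_{\bf e}$ is nonempty, and a common nonzero root of $L_{\bf e}$
would lie in $W({\bf e})$. We could then choose this root as $w_1$,
a contradiction. This proves (a). The $\tau-1$ equations
(\ref{eq:linear}) with $0\le i\le\tau-2$ have a nonzero solution
$R$ of $q$-degree at most $\tau-1$. Both $R$ and $R^q$ satisfy
(\ref{eq:key}), which proves (b).

The linearized polynomials of $q$-degree less than $r$ that vanish
on $W$ are spanned by the $P_W^{q^i}$ with $0\le i\le\tau-3$. Hence
$P_W\in L_{\bf e}$ if and only if, on the polynomials of $q$-degree
less than $r$, the functional $\ell_{\bf e}$ is a linear
combination of the evaluations at a basis of $W$. By
(\ref{eq:locators}), this says that ${\bf e}'$ exists. Two such
vectors differ by a codeword of rank at most $\tau<\dr$, so they
are equal.
\end{proof}

\begin{proposition}\label{prop:list}
Let $C$ be a Gabidulin code of length $n$ with $\dr=2\tau-1$, where
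$\tau\ge3$, $q^\tau>27$, and $8q^{2\tau}\le\sqrt Q$. For every
${\bf y}\in\GF(Q)^n$, the number $\cN$ of codewords at rank
distance exactly $\tau$ from ${\bf y}$ satisfies
\[
  \left|\frac{\cN}{Q^2}
  -\kappa\,\frac{q^{-\tau(m-n)}}{|\GL_\tau(q)|}\right|
  \le\frac{2\tau+17}{\sqrt Q}.
\]
Here $\kappa=0$ if $\cN=0$. Otherwise
$\kappa=\kappa(\cP_{\bf e})\in\{1,q-1\}$, where ${\bf e}$ is any
vector of rank $\tau$ in ${\bf y}+C$.
\end{proposition}

\begin{proof}
Assume $\cN>0$, and let $S$ count the members of $\cP_{\bf e}$ that
split in $H$. By Lemma~\ref{lemma:key}, $S$ is the number of pairs
$({\bf e}',W)$ with ${\bf e}'\in{\bf y}+C$,
$W({\bf e}')\subseteq W\subseteq H$, and $\dim W=\tau$. Each of the
$\cN$ vectors of rank $\tau$ in the coset lies in exactly one pair.
A vector of smaller rank in the coset has rank at least
$\dr-\tau=\tau-1$. There is at most one such vector, since
$2(\tau-1)<\dr$, and it lies in at most $Q$ pairs. Thus
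$S-Q\le\cN\le S$, and Proposition~\ref{prop:plane} gives the
result.
\end{proof}

\section{Performance of Gabidulin Codes}\label{sec:performance}

We consider a bounded rank distance decoder with radius $t$ and an
additive error ${\bf f}+{\bf z}$. The vector ${\bf f}$ is fixed and
may depend on the transmitted codeword, while ${\bf z}$ is random.
After translating the code, we may assume that ${\bf 0}$ is
transmitted. When ${\bf z}$ is uniform on an ELS $\cU$, we denote
the DEP by $P_E({\bf f};\cU)$. If $\cU$ is spanned by two unit
vectors, this is the model of Section~\ref{sec:intro}. The quantity
$\rho$ is defined in (\ref{eq:main}).

\subsection{Bounds on the decoder error probability}

We can now prove the main result.

\begin{proposition}\label{prop:main}
Let $C$ be a Gabidulin code of length $n\le m$ over $\GF(q^m)$ with
$\dr=2t+1$, where $t\ge3$ and $q^t>27$. Let $\cU$ be any ELS of
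dimension $2$, and let ${\bf f}$ be any vector. If
$\rk_\cU({\bf f}-{\bf c})\le t-2$ for some nonzero ${\bf c}\in C$,
then $P_E({\bf f};\cU)=1$. Otherwise, there is a
$\kappa\in\{0,1,q-1\}$ such that
\[
  |P_E({\bf f};\cU)-\kappa\rho|\le(2t+18)\,q^{2t-m/2}.
\]
The second case always applies when $\rk_\cU({\bf f})\le t$.
\end{proposition}

\begin{proof}
We may assume that $\cU$ is spanned by the last two unit vectors.
Let a prime denote the deletion of the last two coordinates. Then
$C'$ is a Gabidulin code with length $n-2$ and minimum rank
distance $2t-1$. If $\rk({\bf f}')\le t$, every nonzero codeword
satisfies $\rk({\bf f}'-{\bf c}')\ge t-1$, which proves the last
assertion.

Let ${\bf c}\in C$ and $j=\rk({\bf f}'-{\bf c}')$. Modulo the span
of the coordinates of ${\bf f}'-{\bf c}'$, the last two coordinates
of ${\bf f}+{\bf z}-{\bf c}$ are independent uniform vectors in a
space of dimension $m-j$ over $\GF(q)$. The decoder returns
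${\bf c}$ exactly when they span a space of dimension at most
$t-j$. The probability $p_j$ of this event is $1$ for $j\le t-2$
and $0$ for $j>t$, while
\begin{equation}\label{eq:pj}
  q^{t-1-m}\le p_{t-1}\le(q+1)q^{t-1-m},\qquad p_t=q^{2t}/Q^2 .
\end{equation}
This settles the first case.

In the second case, we may assume $8q^{2t}\le\sqrt Q$ and
$\rk({\bf f}')\ge t-1$, since otherwise the claim holds with
$\kappa=0$. All codewords now have $j\ge t-1$, and at most one has
$j=t-1$. Let $\cN$ of them have $j=t$; the zero codeword may be
among these. By (\ref{eq:pj}),
\[
  \left|P_E({\bf f};\cU)-q^{2t}\frac{\cN}{Q^2}\right|
  \le\max\{p_{t-1},p_t\}\le\frac{q^{2t}}{\sqrt Q}.
\]
We apply Proposition~\ref{prop:list} to $C'$ and ${\bf f}'$ with
$\tau=t$. Since $q^{2t}q^{-t(m-n+2)}/|\GL_t(q)|=\rho$, it gives
$|q^{2t}\cN/Q^2-\kappa\rho|\le(2t+17)q^{2t}/\sqrt Q$. Adding the
two estimates completes the proof.
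\end{proof}

\begin{corollary}\label{cor:main}
In the second case of Proposition~\ref{prop:main},
\[
  P_E({\bf f};\cU)<2q^{1-t(m-n+t)}+(2t+18)\,q^{2t-m/2}.
\]
If moreover $m\ge2t^2+4t+2\log_q(2t+18)$, then
$P_E({\bf f};\cU)<(2q+1)q^{-t^2}$.
\end{corollary}

\begin{proof}
By (\ref{eq:sl}), $(q-1)\rho<2q^{1-t(m-n+t)}\le2q^{1-t^2}$. The
condition on $m$ says that the second term is at most $q^{-t^2}$.
\end{proof}

For $q=2$ the last bound is $5\cdot2^{-t^2}$, whereas the bound of
\cite{gy1} for fully random errors is about $12\cdot2^{-t^2}$. We
next let the random part have rank one, with a random direction.
The resulting bound is of most interest when $n$ is close to $m$.

\begin{proposition}\label{prop:rankone}
Let $C$ be a Gabidulin code of length $n\le m$ with $\dr=2t+1$,
where $t\ge2$ and $q^{t+1}>27$. Suppose that
$\rk({\bf f}-{\bf c})\ge t$ for all nonzero ${\bf c}\in C$, which
holds whenever $\rk({\bf f})\le t+1$. If ${\bf z}$ is uniform among
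the vectors of rank one, then the DEP is at most
\[
  (q-1)\rho+(2t+19)\,q^{2t+2+m/2-n}.
\]
\end{proposition}

\begin{proof}
We may assume $8q^{2t+2}\le\sqrt Q$, since the bound exceeds $1$
otherwise. In matrix form ${\bf z}={\bf x}{\bf y}^T$, where
${\bf x}\in\GF(q)^m$ and ${\bf y}\in\GF(q)^n$ are independent
uniform nonzero vectors. A wrong codeword can be returned only if
it is at distance $t$ or $t+1$ from ${\bf f}$.

At most one codeword ${\bf c}$ is at distance $t$. It is returned
only if ${\bf x}$ lies in the column space or ${\bf y}$ lies in the
row space of ${\bf f}-{\bf c}$. This has probability at most
$2q^{t-n}$.

For ${\bf c}$ at distance $t+1$, choose bases in which
${\bf f}-{\bf c}$ is an identity block of order $t+1$ padded with
zeros. Adding ${\bf x}{\bf y}^T$ lowers the rank exactly when both
vectors are supported on this block and have inner product $-1$.
The number of such pairs is
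\[
  b=q^t(q^{t+1}-1)=|\GL_{t+1}(q)|/|\GL_t(q)|,
\]
out of $(Q-1)(q^n-1)$ pairs in all.

Since $q^n\ge32$, we have
$Q^2/((Q-1)(q^n-1))\le(1+3q^{-n})q^{m-n}$. Put
$\eta=q^{2t+1+m/2-n}$. By Proposition~\ref{prop:list} with
$\tau=t+1$, the DEP is at most
\[
  (1+3q^{-n})\bigl((q-1)\rho+(2t+19)\eta\bigr)+2q^{t-n}.
\]
As $(q-1)\rho\le1$, $3q^{-n}<1/2$, and $3q^{-n}+2q^{t-n}\le\eta$,
this is at most $(q-1)\rho+2(2t+19)\eta$. The claim follows from
$q\ge2$.
\end{proof}

\subsection{Tightness}

The next result shows the need for an additive term in
Proposition~\ref{prop:main}, for the factor $q-1$, and for the
second random symbol. Its last two parts use subspaces over a
subfield, as do the large lists of Raviv and Wachter-Zeh
\cite{rwz}.

\begin{proposition}\label{prop:tight}
Let $C$ be a Gabidulin code with $m=n$ and $\dr=2t+1$, where
$t\ge3$ and $q^t>27$. Let $\cU$ be an ELS of dimension $s$. Each of
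the following inequalities holds for some ${\bf f}$ with
$\rk_\cU({\bf f})=t$.
\begin{enumerate}
\item If $s=2$: $P_E({\bf f};\cU)\ge q^{t-1-m}$.
\item If $s=2$ and $t\mid m$:
$P_E({\bf f};\cU)\ge(q-1)\rho-(2t+18)q^{2t-m/2}$.
\item If $s=1$ and $t\mid m$: $P_E({\bf f};\cU)\ge q^{-t}$.
\end{enumerate}
\end{proposition}

\begin{proof}
As before, we take $\cU$ to be spanned by the last $s$ unit vectors
and choose the punctured vector ${\bf f}'$. For part~1, write a
codeword of $C'$ of rank $2t-1$ as the sum of a vector ${\bf f}'$
of rank $t$ and a vector of rank $t-1$, and apply (\ref{eq:pj}).

Now let $t\mid m$. As $m\ge2t+1$, we have $m\ge3t$. The space $H$
of the code $C'$ has codimension $s$, so it is defined by $s$
equations $\mathrm{Tr}(\delta_jx)=0$, where $\mathrm{Tr}$ is the
trace to $\GF(q)$. Replacing this trace by the trace to
$\GF(q^t)$, we find that $H$ contains a $\GF(q^t)$-subspace $H_0$
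of dimension at least $m/t-s\ge1$.

Let $\{\beta_l\}$ and $\{\beta_l^*\}$ be dual bases of $\GF(q^t)$
over $\GF(q)$. Then $\sum_l\beta_l^*\beta_l^{q^i}$ equals $1$ if
$t\mid i$ and $0$ otherwise. For a nonzero $\xi\in H_0$ and
$0\le k<t$, let ${\bf e}_{\xi,k}$ be the vector of length $n-s$
given by (\ref{eq:locators}) with $w_l=\xi\beta_l$ and
$a_l=(\beta_l^*/\xi)^{q^k}$. It has rank $t$, it satisfies
$W({\bf e}_{\xi,k})=\xi\,\GF(q^t)$, and
\[
  \ell_{{\bf e}_{\xi,k}}(X^{q^i})=
  \begin{cases}
    \xi^{q^i-q^k}&\text{if }i\equiv k\pmod t,\\
    0&\text{otherwise.}
  \end{cases}
\]

For part~2, we may assume $8q^{2t}\le\sqrt Q$, since the bound is
negative otherwise. Take ${\bf f}'={\bf e}_{\xi,0}$. By
(\ref{eq:key}) with $i=0$, the coefficient of $X$ is
$-\xi^{q^t-1}$ in every member of $\cP_{{\bf f}'}$. Hence the proof
of Proposition~\ref{prop:main} yields $\kappa=q-1$.

For part~3, the code $C'$ has redundancy $2t-1$. For
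$0\le i\le2t-2$, the value $\ell_{{\bf e}_{\xi,t-1}}(X^{q^i})$ is
$1$ if $i=t-1$ and $0$ otherwise. So all the vectors
${\bf e}_{\xi,t-1}$ lie in one coset of $C'$. Distinct spaces
$\xi\,\GF(q^t)$ give distinct vectors, so there are at least
$(q^{m-t}-1)/(q^t-1)\ge q^{m-2t}+1$ of them. Take one as
${\bf f}'$. Then at least $q^{m-2t}$ nonzero codewords satisfy
$\rk({\bf f}'-{\bf c}')=t$, and each is returned with probability
$q^{t-m}$.
\end{proof}

Finally, we show that, unlike (\ref{eq:gy}), our bound cannot be
deduced from the minimum distance alone. The construction is in the
spirit of the nonlinear codes with large lists in \cite{wz}.

\begin{proposition}\label{prop:badcode}
Let $t\ge1$ and $m=n\ge3t+4$. There exist a code with
$\dr\ge2t+1$, an ELS $\cU$ of dimension $2$, and a vector ${\bf f}$
such that $\rk_\cU({\bf f}-{\bf c})=t$ for every codeword
${\bf c}$ and $P_E({\bf f};\cU)=q^{-4}-q^{2t-2n}$.
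\end{proposition}

\begin{proof}
Let $N=n-t-2\ge2t+2$. Choose
$\theta_1,\dots,\theta_{t+2}\in\GF(q^N)$ linearly independent over
$\GF(q)$. Let $\Theta$ be the span of the first $t$ of them, and
$\Theta^+$ the span of all. Since $(q^t-1)(q^{t+2}-1)<q^N-1$, there
is a nonzero $\zeta\in\GF(q^N)$ with $x^{q-1}\ne\zeta y^{q-1}$ for
all nonzero $x\in\Theta$ and $y\in\Theta^+$.

Identify $\GF(q)^n$ with $\GF(q)^{t+2}\times\GF(q^N)$, and let
$\epsilon_l$ be the unit vectors of the first factor. For
$(\alpha,\beta)\in\GF(q^N)^2$, put $\phi(x)=\alpha x+\beta x^q$ and
$\chi(x)=\alpha x+\zeta\beta x^q$, and define the column vectors
\begin{align*}
  {\bf u}_l&=(\epsilon_l,\chi(\theta_l)),&
  {\bf v}_l&=(\epsilon_l,\phi(\theta_l))&&(1\le l\le t),\\
  {\bf u}_l&=(0,\chi(\theta_l)),&
  {\bf v}_l&=(\epsilon_l,0)&&(l=t+1,\,t+2).
\end{align*}
Let ${\bf M}_{\alpha,\beta}=\sum_{l=1}^{t+2}{\bf u}_l{\bf v}_l^T$.
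Deleting columns $t+1$ and $t+2$ of this matrix leaves a matrix of
rank $t$.

Consider two distinct pairs, and mark the data of the second with
tildes. The difference of the two matrices is
\[
  \sum_{l\le t}{\bf u}_l{\bf v}_l^T
  -\sum_{l\le t}\tilde{\bf u}_l\tilde{\bf v}_l^T
  +\sum_{l>t}({\bf u}_l-\tilde{\bf u}_l){\bf v}_l^T
  ={\bf U}{\bf V}^T,
\]
where the $2t+2$ columns of ${\bf U}$ and ${\bf V}$ are the left
and right factors of these terms. We have
\[
  \mathrm{rank}\,{\bf U}=t+\dim(\chi-\tilde\chi)(\Theta^+),\qquad
  \mathrm{rank}\,{\bf V}=t+2+\dim(\phi-\tilde\phi)(\Theta).
\]
Both $\chi-\tilde\chi$ and $\phi-\tilde\phi$ are nonzero of
$q$-degree at most one, so both ranks are at least $2t+1$. If both
were equal to $2t+1$, then $\phi-\tilde\phi$ and $\chi-\tilde\chi$
would have nonzero roots $x\in\Theta$ and $y\in\Theta^+$,
respectively. This would give $\beta\ne\tilde\beta$ and
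$x^{q-1}=\zeta y^{q-1}$, contrary to the choice of $\zeta$. So one
factor has full column rank, and ${\bf U}{\bf V}^T$ has rank at
least $2t+1$.

Take the code formed by the $q^{2N}$ matrices
${\bf M}_{\alpha,\beta}-{\bf M}_{0,0}$. Let
${\bf f}=-{\bf M}_{0,0}$, and let $\cU$ correspond to coordinates
$t+1$ and $t+2$. Every codeword satisfies
$\rk_\cU({\bf f}-{\bf c})=t$, so it is returned with probability
$q^{2t-2n}$, as in (\ref{eq:pj}). The DEP is therefore
$(q^{2N}-1)q^{2t-2n}=q^{-4}-q^{2t-2n}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{delsarte}
P.~Delsarte, ``Bilinear forms over a finite field, with
applications to coding theory,'' \emph{J. Combin. Theory Ser. A},
vol.~25, pp.~226--241, 1978.

\bibitem{gabidulin}
E.~M. Gabidulin, ``Theory of codes with maximum rank distance,''
\emph{Probl. Inf. Transm.}, vol.~21, pp.~1--12, 1985.

\bibitem{roth}
R.~M. Roth, ``Maximum-rank array codes and their application to
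crisscross error correction,'' \emph{IEEE Trans. Inf. Theory},
vol.~37, pp.~328--336, 1991.

\bibitem{skk}
D.~Silva, F.~R. Kschischang, and R.~K\"otter, ``A rank-metric
approach to error control in random network coding,'' \emph{IEEE
Trans. Inf. Theory}, vol.~54, pp.~3951--3967, 2008.

\bibitem{mceliece}
R.~J. McEliece and L.~Swanson, ``On the decoder error probability
for Reed--Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~32,
pp.~701--703, 1986.

\bibitem{gy1}
M.~Gadouleau and Z.~Yan, ``On the decoder error probability of
bounded rank-distance decoders for maximum rank distance codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~54, 2008; arXiv:cs/0612051.

\bibitem{gy2}
M.~Gadouleau and Z.~Yan, ``On the decoder error probability of rank
metric codes and constant-dimension codes,'' arXiv:0812.2379.

\bibitem{bcdz}
J.~Brakensiek, Y.~Chen, M.~Dhar, and Z.~Zhang, ``Unique decoding of
Reed--Solomon and related codes for semi-adversarial errors,''
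arXiv:2504.10399.

\bibitem{lxyz}
S.~Li, C.~Xing, C.~Yuan, and R.~Zhu, ``Proximity gaps for Gabidulin
codes and applications,'' arXiv:2609.09838.

\bibitem{wz}
A.~Wachter-Zeh, ``Bounds on list decoding of rank-metric codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~59, 2013; arXiv:1301.4643.

\bibitem{rwz}
N.~Raviv and A.~Wachter-Zeh, ``Some Gabidulin codes cannot be list
decoded efficiently at any radius,'' \emph{IEEE Trans. Inf.
Theory}, vol.~62, 2016; arXiv:1501.04272.

\bibitem{wsb}
A.~Wachter, V.~Sidorenko, and M.~Bossert, ``A basis for all
solutions of the key equation for Gabidulin codes,'' in \emph{Proc.
IEEE Int. Symp. Inf. Theory}, 2010.

\bibitem{ck}
P.~J. Cameron and W.~M. Kantor, ``2-transitive and antiflag
transitive collineation groups of finite projective spaces,''
\emph{J. Algebra}, vol.~60, pp.~384--422, 1979; revised by W.~M.
Kantor in arXiv:1806.02203.

\bibitem{abhyankar}
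S.~S. Abhyankar, ``Nice equations for nice groups,'' \emph{Israel
J. Math.}, vol.~88, pp.~1--23, 1994.

\bibitem{gm}
R.~Gow and G.~McGuire, ``On Galois groups of linearized polynomials
related to the general linear group of prime degree,''
arXiv:2207.14113.

\bibitem{muller}
P.~M\"uller, ``A note on Galois groups of linearized polynomials,''
arXiv:2311.14953.

\bibitem{fm}
A.~Ferraguti and G.~Micheli, ``Exceptional scatteredness in prime
degree,'' \emph{J. Algebra}, vol.~565, 2021.

\bibitem{slavov}
K.~Slavov, ``An application of random plane slicing to counting
$\mathbb{F}_q$-points on hypersurfaces,'' arXiv:1703.05062.

\bibitem{ps}
B.~Poonen and K.~Slavov, ``The exceptional locus in the Bertini
irreducibility theorem for a morphism,'' arXiv:2001.08672.

\bibitem{goss}
D.~Goss, \emph{Basic Structures of Function Field Arithmetic}.
Springer, 1996.

\bibitem{stichtenoth}
H.~Stichtenoth, \emph{Algebraic Function Fields and Codes}, 2nd~ed.
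Springer, 2009.

\end{thebibliography}

\end{document}
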